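# Sharp bounds for nearly minimal Motzkin decompositions of type T

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be an unbounded Motzkin decomposable set without lines. Its components of type T are the compact sets $C$, cut from $F$ by one closed halfspace, such that $F=C+0^+F$. From dimension three on there need not be a smallest one. This paper determines how nearly minimal such a component can be made. Let $n=\dim F$ and $r=\dim 0^+F$, and assume that the closed convex hull of the extreme points of $F$ meets the relative interior of $F$. Then some component of type T, shrunk by a factor $\lambda(n,r)\le n-1$, can be translated into each of the others, where $\lambda(n,r)$ is the root of an explicit equation. Moreover, some component of type T, shrunk by the factor $\min\{n,r+1\}$, can be translated into all of them at once. Polyhedral examples show that both factors are optimal for all $n\geq 3$ and $1\le r\le n$. The best dimension-free factor is also found for each recession cone. When the assumption fails, either a smallest component of type T exists or no finite factor works.

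*Key words:* Motzkin decomposition, truncation, homothety, Minkowski asymmetry

## 1 Introduction

A set $F\subset\mathbb R^n$ is *Motzkin decomposable* (M-decomposable) if $F=C+D$, where $C$ is a nonempty compact convex set, called a *compact component* of $F$, and $D$ is a closed convex cone. Necessarily $D$ is the recession cone $0^+F$. A *truncation* of $F$ is its intersection with a closed halfspace, and a compact component which is a truncation is said to be *of type T*. Throughout the paper, $F$ is an unbounded M-decomposable set without lines.

These sets were studied in [3] and [4], where it is shown that the closed convex hull $Q(F)$ of the extreme points of $F$ is its smallest compact component. Goberna, Iusem, Martínez-Legaz and Todorov [5] proved that the family $\mathcal T(F)$ of components of type T is nonempty. They also proved that a smallest member of $\mathcal T(F)$, called the *MT-minimal component*, can only be $Q(F)$. It always exists in the plane, but not in $\mathbb R^3$ [5, Example 35], where even the intersection $T(F)$ of all the members of $\mathcal T(F)$ may be larger than $Q(F)$ [5, Example 20]. Later papers deal with weaker decompositions [7], extremal and asymptotic properties [12], and sums [11]. To our knowledge, the extent to which minimality fails has not been estimated.

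Let us say that $A$ *fits in* $B$ if $A$ is contained in a translate of $B$. The examples in [5] lead to two questions.

i) For which $\lambda\ge1$ is there $C\in\mathcal T(F)$ that fits in $\lambda C_1$ for every $C_1\in\mathcal T(F)$?

ii) For which $\lambda\ge1$ is there $C\in\mathcal T(F)$ that fits in $\lambda T(F)$?

We denote the respective infima by $\tau(F)$ and $\sigma(F)$, with $\inf\emptyset=+\infty$. Then $1\le\tau(F)\le\sigma(F)$, and both numbers equal $1$ if the MT-minimal component exists.

We call $F$ *nondegenerate* if $Q(F)$ meets the relative interior of $F$. For degenerate sets the only possible values are $1$ and $+\infty$ (Proposition 2). For nondegenerate sets with $\dim F=n\geq3$ and $\dim0^+F=r$ we prove that
$$\max_F\tau(F)=\lambda(n,r),\qquad \max_F\sigma(F)=\min\{n,r+1\}.$$
To define $\lambda(n,r)$, for $n\ge2$ and $1\le r\le n$, write $n-1=m_1+\dots+m_r$ with nonnegative integers which differ by at most one. Then $\lambda(n,r)$ is the unique solution $\lambda\ge1$ of
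$$\sum_{g=1}^r\frac{m_g}{1+(\lambda-1)m_g}=1. \tag{1}$$
One has $\lambda(n,r)\le n-1$, with equality if $r\ge n-1$. If $r$ divides $n-1$, then $\lambda(n,r)=r+1-\frac r{n-1}$. In other cases the value may be irrational, e.g., $\lambda(4,2)=\frac{5+\sqrt{17}}4$. The value $\lambda(2,r)=1$ corresponds to the planar statement of [5].

The closest quantitative results we know concern caps of convex bodies. A sufficiently shallow cap lies in a dilate, with ratio of order $n$, of the Macbeath region at the centroid of its base ([2], [1]). These estimates do not use the requirement that a truncation contain all the extreme points, and they do not give the exact constants. Here that requirement enters through a variant of Carathéodory's Theorem with $n-1$ points. For question i) we combine it with a recent theorem of Lavi [9] on stochastic matrices, and for question ii) with a fixed point argument.

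Section 2 contains the tools and disposes of the degenerate sets. Sections 3 and 4 answer questions i) and ii), respectively. Section 5 gives the best bound for a prescribed recession cone when the dimension of $F$ is unrestricted.

Our notation follows [5]. We write $x'y$ for the scalar product, $B_n$ for the closed unit ball and $S^{n-1}$ for the unit sphere. The symbols $\operatorname{conv}$, $\operatorname{cone}$, $\operatorname{aff}$, $\operatorname{span}$, $\operatorname{int}$, $\operatorname{rint}$, $\operatorname{rbd}$ (relative boundary) and $\operatorname{extr}$ have their usual meaning. The dual cone of $D$ is $D^\circ=\{a: a'd\ge0\ \forall d\in D\}$. The width function of a compact set $X$ is $w_X(a)=\max_{x\in X}a'x-\min_{x\in X}a'x$. The unit coordinate vectors are $e_j$, the vector of ones is $\mathbf 1$, and $\mathbf 1_G=\sum_{j\in G}e_j$. When $F$ is given, we abbreviate
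$$D=0^+F,\qquad E=\operatorname{conv}\operatorname{extr}F,\qquad Q=Q(F)=\operatorname{cl}E,\qquad h(a)=\max_{x\in Q}a'x .$$

## 2 Truncations, widths and extreme points

We shall use the following facts from [5, Theorem 1, Corollary 2, Lemma 10 and Theorem 12].

- $Q$ is compact and $F=Q+D$.
- $\operatorname{int}D^\circ$ is nonempty and consists of the vectors $a$ such that $a'd>0$ for all $d\in D\setminus\{0\}$.
- $\mathcal T(F)$ consists of the compact truncations which contain $Q$. These are the sets $\{x\in F:a'x\le\alpha\}$ with $a\in\operatorname{int}D^\circ$ and $\alpha\ge h(a)$.

We put $C_a=\{x\in F:a'x\le h(a)\}$. For $a\in D^\circ$, the function $x\mapsto a'x$ has the same minimum on all the sets between $Q$ and $F$. The numbers $\tau(F)$ and $\sigma(F)$ are affine invariants, and they do not change if the ambient space is replaced by $\operatorname{aff}F$.

**Lemma 1** *Let $C\in\mathcal T(F)$ and $\lambda\ge1$. Then $C$ fits in $\lambda C_1$ for every $C_1\in\mathcal T(F)$ if and only if*
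$$w_C(a)\le\lambda\,w_Q(a)\quad\text{for all }a\in D^\circ. \tag{2}$$

**Proof:** For $a\in\operatorname{int}D^\circ$ we have $w_{C_a}(a)=w_Q(a)$. So the choice $C_1=C_a$ gives (2) on $\operatorname{int}D^\circ$, and continuity extends it to $D^\circ$.

Conversely, assume (2) and let $C_1\in\mathcal T(F)$. Then $C_1\supset C_a$ for some $a\in\operatorname{int}D^\circ$. Let $c\in Q$ minimize $a'x$ on $F$. For $y\in C$, the point $x=c+(y-c)/\lambda$ belongs to $F$ and satisfies $a'x\le a'c+w_Q(a)=h(a)$. Hence $C\subset\lambda C_1-(\lambda-1)c$. □

Suppose that $F$ is full-dimensional. By separation, $Q\cap\operatorname{int}F=\emptyset$ if and only if $h(a)\le\inf_{x\in F}a'x$ for some $a\ne0$. Therefore
$$F\text{ is nondegenerate}\iff w_Q(a)>0\ \text{ for all }a\in D^\circ\setminus\{0\}. \tag{3}$$
A halfline is degenerate, so nondegenerate sets have dimension at least two.

**Proposition 2** *If $F$ is degenerate, then either $Q$ is its MT-minimal component, or $\tau(F)=\sigma(F)=+\infty$.*

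**Proof:** We may assume that $F$ is full-dimensional. Suppose that $\tau(F)<+\infty$. By (3) and Lemma 1, some $C=\{x\in F:b'x\le\beta\}\in\mathcal T(F)$ has empty interior. This forces $\beta=\min_{x\in F}b'x$. If $q+d\in C$, with $q\in Q$ and $d\in D$, then $b'd=0$, whence $d=0$. Thus $C=Q$. □

The second case does occur. Take $F=P\times\mathbb R_+$, with $P=\operatorname{conv}\{(0,3),(1,1),(3,0)\}+\mathbb R^2_+$. Then $Q$ is a triangle properly contained in the facet $P\times\{0\}$, so it is not a face of $F$. But every truncation with empty interior is a face.

The next lemma saves two points with respect to Carathéodory's Theorem. It explains the number $n-1$ in (1).

**Lemma 3** *Let $F\subset\mathbb R^n$, $n\ge2$, and let $U\subset F$ satisfy $U+D\subset U$. If $\operatorname{conv}U$ meets $E$, then so does the convex hull of at most $n-1$ points of $U$.*

**Proof:** Choose $y_1,\dots,y_p\in U$, with $p$ as small as possible, such that $S=\operatorname{conv}\{y_1,\dots,y_p\}$ contains a point $z\in E$. By Carathéodory's Theorem these points are affinely independent. For $d\in D$, each point of $(\operatorname{rbd}S)+d$ is a convex combination of $p-1$ of the points $y_j+d\in U$. Hence
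$$(\operatorname{rbd}S+D)\cap E=\emptyset. \tag{4}$$

Suppose that $p\ge n$, and fix $d\in D\setminus\{0\}$. If $d$ were parallel to $\operatorname{aff}S$, we would have $z-sd\in\operatorname{rbd}S$ for some $s\ge0$, contrary to (4). So $p=n$, and $H=\operatorname{aff}S$ is a hyperplane not parallel to $d$. Let $\pi$ be the projection onto $H$ along $d$.

Since $z\in H$ is a convex combination of extreme points of $F$, one of them, say $x$, lies in the closed halfspace $H+\mathbb R_+d$. The segment $[z,x]$ lies in this halfspace and in $E$. By (4), its image under $\pi$ misses $\operatorname{rbd}S$. As $\pi(z)=z\in S$, we get $\pi(x)\in\operatorname{rint}S$. Consequently $x\in\operatorname{rint}(S+sd)$ for some $s\ge0$. But $S+sd$ is a simplex of dimension $n-1\ge1$ contained in $F$, which contradicts $x\in\operatorname{extr}F$. □

The following statement is contained in a theorem of Lavi [9]. We include a proof for completeness.

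**Lemma 4** *([9]) Let $N$ be a nonnegative $p\times p$ matrix of rank $\rho$ whose rows have sum one. Then $\{1,\dots,p\}$ can be partitioned into $\rho$ classes $G$ such that $\sum_{j\in G}N_{jj}\le1$ for each of them.*

**Proof:** Let $v_1,\dots,v_p$ be the columns of $N$ and let $L$ be their span. We have $\sum_jv_j=\mathbf 1$. Given $\gamma:\{1,\dots,p\}\to\{1,\dots,\rho\}$, put $b_g=\sum_{\gamma(j)=g}v_j$.

For some $\gamma$ the vectors $b_g$ form a basis of $L$. Indeed, complete $\mathbf 1$ to a basis with $\rho-1$ columns, give each of them its own class, and put the remaining columns in the last class. Now choose $\gamma$ maximizing $|\det(b_1,\dots,b_\rho)|$, computed in a fixed basis of $L$, and write $v_j=\sum_g\alpha_{jg}b_g$.

Moving $j$ to the class $g$ multiplies the determinant by $1+\alpha_{jg}-\alpha_{j\gamma(j)}$. Hence $\alpha_{jg}\le\alpha_{j\gamma(j)}$ for all $g$. The vectors $b_g$ are nonnegative and have sum $\mathbf 1$, so no entry of $v_j$ exceeds $\alpha_{j\gamma(j)}$. Finally, comparing the coefficients of $b_g$ in $b_g=\sum_{\gamma(j)=g}v_j$ gives $\sum_{\gamma(j)=g}\alpha_{jg}=1$. □

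## 3 Minimal components of type T up to homothety

**Theorem 5** *Let $F$ be nondegenerate, with $\dim F=n$ and $\dim D=r$. Then some $C\in\mathcal T(F)$ fits in $\lambda(n,r)\,C_1$ for every $C_1\in\mathcal T(F)$.*

**Proof:** We may assume that $F\subset\mathbb R^n$. Let $\lambda=\lambda(n,r)$ and $\mu=\lambda-1$. By (3), each $a\in D^\circ\setminus\{0\}$ defines an affine function
$$\varphi_a(x)=\frac{a'x-\min_{q\in Q}a'q}{w_Q(a)},$$
which is nonnegative on $F$ and at most $1$ on $Q$. Put
$$U=\{y\in F:\varphi_a(y)>\lambda\text{ for some }a\in D^\circ\setminus\{0\}\}.$$
Then $U+D\subset U$. The set $F\setminus U$ is closed, and any $a\in\operatorname{int}D^\circ$ shows that it is bounded. In particular, $U\ne\emptyset$. We claim that
$$\operatorname{conv}U\cap E=\emptyset. \tag{5}$$

Assume the contrary. By Lemma 3, there is a convex combination $z=\sum_{j=1}^pt_jy_j\in Q$ with $p\le n-1$, $t_j>0$ and $y_j\in U$. For each $j$ choose one of the above functions, say $\varphi_j$, with $\varphi_j(y_j)>\lambda$, and let $\ell_j$ be its linear part. Write $y_j=q_j+d_j$ with $q_j\in Q$ and $d_j\in D$, and define
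$$\delta_i=t_i\ell_i(d_i),\qquad \eta_i=\sum_{j\ne i}t_j\ell_i(d_j)\ge0 .$$
Since $\varphi_i(q_i)\le1$, we have $\ell_i(d_i)>\mu$. Since $\varphi_i(q_j)\ge0$, we have $1\ge\varphi_i(z)\ge t_i\varphi_i(y_i)+\eta_i$. Thus
$$\delta_i>\mu t_i\ge0,\qquad \lambda t_i+\eta_i<1 . \tag{6}$$
The second inequality excludes $p=1$. So $n\ge3$ and, by (1), $\mu>0$.

Consider the matrix with entries $N_{ij}=t_j\ell_i(d_j)/(\delta_i+\eta_i)$. It is nonnegative and its rows have sum one. Its rank is at most $r$, because the vectors $d_j$ belong to $\operatorname{span}D$. Let $\psi(s)=s/(\mu+s)$ for $s\geq 0$. By (6),
$$t_i(\lambda\delta_i+\mu\eta_i)\le\delta_i(\lambda t_i+\eta_i)<\delta_i,$$
so that
$$t_i<\frac{\delta_i}{\lambda\delta_i+\mu\eta_i}=\psi(N_{ii}).$$

Take the partition given by Lemma 4, adding empty classes so as to have $r$ of them, with cardinalities $p_1,\dots,p_r$. As $\psi$ is increasing and concave, a nonempty class contributes at most $p_g\psi(1/p_g)$ to $\sum_i\psi(N_{ii})$. Therefore
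$$1=\sum_{i=1}^pt_i<\sum_{g=1}^r\frac{p_g}{1+\mu p_g}\le\sum_{g=1}^r\frac{m_g}{1+\mu m_g}=1 .$$
The last inequality holds because $k\mapsto k/(1+\mu k)$ is increasing and concave, and $\sum_gp_g\le n-1$. This contradiction proves (5).

By (5) and separation, there is $a\ne0$ such that $a'y\ge h(a)$ for all $y\in U$. From $U+D\subset U$ we get $a\in D^\circ$. By (3), the set $\{x\in F:a'x<h(a)\}$ is nonempty, so its closure is $C_a$. Hence $C_a$ lies in the compact set $F\setminus U$. It follows that $C_a\in\mathcal T(F)$ and that $C=C_a$ satisfies (2). Lemma 1 ends the proof. □

The lower bounds for $\tau$ rest on the following observation.

**Lemma 6** *Let $y_1,\dots,y_p\in F$ be points whose convex hull meets $Q$. Let $\ell_1,\dots,\ell_p$ be linear functions such that $\min_F\ell_j=0$, $\max_Q\ell_j\le1$ and $\ell_j(y_j)\ge\lambda$. Then $\tau(F)\ge\lambda$.*

**Proof:** The complement of a halfspace is convex, so every $C\in\mathcal T(F)$ contains some $y_j$. The vector $a$ representing $\ell_j$ belongs to $D^\circ$ and satisfies $w_C(a)\ge\lambda$ and $w_Q(a)\le1$. Now apply Lemma 1. □

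For instance, the set in [5, Example 20] is
$$F=\operatorname{conv}\{(0,0,0),(\pm1,0,1)\}+\operatorname{cone}\{(0,\pm1,1)\}.$$
The points $(0,\pm1,1)$ have midpoint $(0,0,1)\in Q\cap\operatorname{int}F$. Lemma 6, with the functions $x_3\pm x_2$, gives $\tau(F)\ge2=\lambda(3,2)$. So that example is already extremal for question i) in $\mathbb R^3$. The next construction is modelled on it.

**Example 7** Let $2\le m\le n-1$, and let $G_1,\dots,G_k$ be a partition of $\{1,\dots,m\}$ into nonempty sets. Write the points of $\mathbb R^n$ as $(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$. Define
$$X=\{(e_j,0):j\le m\}\cup\{(\mathbf 1,\pm e_i):i\le n-m\},$$
$$F=\operatorname{conv}X+\operatorname{cone}\{(\mathbf 1_{G_g},0):g\le k\}.$$
Here $\dim D=k$. When $k=m=n-1$ we also consider the *enlarged* set, obtained by adding the generator $(2\cdot\mathbf 1,1)$ to the cone; for it, $\dim D=n$. What follows applies to both versions.

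The function $\sum_ju_j$ is positive on the generators of the cone, so $F$ contains no lines. Its minimum on $F$ is $1$, attained exactly on the simplex with vertices $(e_j,0)$. The function $\pm v_i-\frac2{3m}\sum_ju_j$ is positive at $(\mathbf 1,\pm e_i)$, and negative at the other points of $X$ and at the generators. Hence $\operatorname{extr}F=X$. In particular,
$$\min_Fu_j=0,\qquad\max_Qu_j=1,\qquad z:=(\mathbf 1,0)\in Q. \tag{7}$$

All the coefficients in $\mathbf 1=\frac1m\sum_je_j+(1-\frac1m)\sum_g\mathbf 1_{G_g}$ are positive. So $\mathbf 1$ is an interior point of the $m$-dimensional set $\operatorname{conv}\{e_j\}+\operatorname{cone}\{\mathbf 1_{G_g}\}$. Since also $z\pm(0,e_i)\in F$ for all $i$, we get $z\in\operatorname{int}F$. Thus $F$ is an $n$-dimensional nondegenerate polyhedron.

**Theorem 8** *For all $n\ge2$ and $1\le r\le n$ there is a nondegenerate polyhedron $F$ with $\dim F=n$, $\dim0^+F=r$ and $\tau(F)=\lambda(n,r)$.*

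**Proof:** By Theorem 5, it suffices to obtain $\tau(F)\ge\lambda:=\lambda(n,r)$. For $n=2$ we have $\lambda=1$. So any polyhedron with three vertices and an $r$-dimensional recession cone will do.

For $n\ge3$ take Example 7 with $m=n-1$ and $k=\min\{r,n-1\}$, the cardinalities of the classes being the nonzero numbers $m_g$. Use the enlarged set if $r=n$. For $j\in G_g$ put
$$y_j=\big(e_j+(\lambda-1)\mathbf 1_{G_g},\,0\big)\in F,\qquad t_j=\frac1{1+(\lambda-1)|G_g|}.$$
By (1), $\sum_jt_j=1$. For $i\in G_g$, the $i$-th coordinate of $\sum_jt_jy_j$ is $t_i\big(1+(\lambda-1)|G_g|\big)=1$. So $\sum_jt_jy_j=z$. The $j$-th coordinate of $y_j$ is $\lambda$. In view of (7), Lemma 6 applies to the functions $u_j$. □

The case $r=1$ is a statement about convex functions.

**Corollary 9** *Let $K\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $f:K\to\mathbb R$ be convex, lower semicontinuous and bounded. Then $f$ has an affine majorant $\ell$ such that*
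$$\max_K(\ell-g)\le\Big(2-\frac1n\Big)\sup_K(f-g)$$
*for every affine minorant $g$ of $f$. No smaller constant is valid for all such $K$ and $f$.*

**Proof:** If $f$ is affine, take $\ell=f$. Otherwise let $F$ be the epigraph of $f$. It is M-decomposable [5, Corollary 23], $D$ is the vertical halfline, and $Q$ is the closed convex hull of the graph of $f$. The graph lies in no hyperplane, so $F$ is nondegenerate by (3).

The members of $\mathcal T(F)$ are the regions between $f$ and its affine majorants $\ell$. For such a region, condition (2) says that $\max_K(\ell-g)\le\lambda\sup_K(f-g)$ for all affine $g$ with $\min_K(f-g)=0$. As $\lambda\geq1$, this inequality persists when a positive constant is subtracted from $g$. Now apply Theorem 5, with $\lambda(n+1,1)=2-\frac1n$.

For the optimality, the polyhedron of Theorem 8 with dimension $n+1$ and $r=1$ is such an epigraph in suitable coordinates. □

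## 4 The intersection of all components of type T

In Theorem 5 the translation depends on $C_1$. We now look for one homothety which serves for all $C_1$. The description of $\mathcal T(F)$ and the continuity of $h$ give
$$F\cap(Q-D)\subset T(F)\subset\{x\in F:a'x\le h(a)\ \ \forall a\in D^\circ\}. \tag{8}$$
The center of the homothety and the halfspace have to be chosen together, which is the purpose of the next result.

**Proposition 10** *Let $F\subset\mathbb R^n$ be nondegenerate and $n$-dimensional, and let $\mu\ge1$. For $c\in Q$ put*
$$U_c=D\setminus\mu(Q-c-D).$$
*Then $U_c+D\subset U_c$. If $\operatorname{conv}(c+U_c)\cap E=\emptyset$ for every $c\in Q$, then there are $C\in\mathcal T(F)$ and $c\in Q$ such that $C+\mu c\subset(1+\mu)T(F)$.*

**Proof:** The set $\mu(Q-c-D)$ is stable under subtraction of elements of $D$, which gives $U_c+D\subset U_c$. The set $D\setminus U_c$ is closed. It is bounded, because $b'x\le\mu w_Q(b)$ on it for $b\in\operatorname{int}D^\circ$. In particular, $U_c\ne\emptyset$.

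Consider the closed convex cone
$$\Gamma(c)=\{a\in\mathbb R^n:a'(c+u)\ge h(a)\ \ \forall u\in U_c\}.$$
It is nonzero, by the hypothesis and separation. It lies in $D^\circ$ because $U_c+D\subset U_c$. It is also pointed: if $\pm a\in\Gamma(c)$, adding the two inequalities gives $w_Q(a)=h(a)+h(-a)\le0$, so $a=0$ by (3). Finally, $\Gamma$ has a closed graph. Indeed, $Q-D$ is closed, so each $u\in U_c$ belongs to $U_{c_1}$ for all $c_1\in Q$ near $c$.

It follows that $\Gamma_1(c)=\operatorname{conv}(\Gamma(c)\cap S^{n-1})$ is a nonempty compact convex subset of $\Gamma(c)\setminus\{0\}$. By Carathéodory's Theorem, $\Gamma_1$ has a closed graph too. So the mapping
$$(c,a)\longmapsto\Big(\operatorname*{argmin}_{x\in Q}a'x\Big)\times\Gamma_1(c)$$
from the compact convex set $Q\times B_n$ to itself has a closed graph and nonempty convex values. By Kakutani's Theorem [8] it has a fixed point $(c,a)$.

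At this point $a\in D^\circ\setminus\{0\}$, and $a'u\ge h(a)-a'c=w_Q(a)>0$ for all $u\in U_c$. Hence $\{d\in D:a'd<w_Q(a)\}\subset D\setminus U_c$. Taking closures,
$$\{d\in D:a'd\le w_Q(a)\}\subset D\cap\mu(Q-c-D). \tag{9}$$
The right-hand side is bounded, so $a\in\operatorname{int}D^\circ$ and $C_a\in\mathcal T(F)$.

Let $y=q+d\in C_a$, with $q\in Q$ and $d\in D$. Then $a'd\le w_Q(a)$. By (9), $d=\mu(x-c-d_1)$ with $x\in Q$ and $d_1\in D$. Thus
$$\frac{y+\mu c}{1+\mu}=\frac{q+\mu x}{1+\mu}-\frac{\mu}{1+\mu}d_1\in F\cap(Q-D),$$
and (8) yields the conclusion. □

The admissible values of $\mu$ depend on the shape of $D$. The *Minkowski asymmetry* $s(K)$ of a nonempty compact convex set $K$ is the least $s\ge0$ such that $(1+s)b-K\subset sK$ for some $b\in K$. It is classical that $s(K)\le\dim K$, and that $s(K)=1$ if $K$ is centrally symmetric and not a point (see [6]). For a nonzero pointed closed convex cone $D$ and $\omega\in\operatorname{rint}D$, put
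$$K_\omega=\{a\in D^\circ\cap\operatorname{span}D:a'\omega=1\},\qquad \kappa(D)=1+\sup_{\omega\in\operatorname{rint}D}s(K_\omega).$$
The sets $K_\omega$ are the compact bases of the dual cone of $D$ in $\operatorname{span}D$. Thus $\kappa(D)$ is invariant under linear isomorphisms, and $1\le\kappa(D)\le\dim D$. The next lemma is a form of a duality result of Matsumoto and Kimura [10, Theorem 1].

**Lemma 11** *Let $\omega\in\operatorname{rint}D$, $\mu>0$ and*
$$V=\{u\in D:\mu\omega-u\notin D\}=\{u\in D:a'u>\mu\text{ for some }a\in K_\omega\}.$$
*Then $\omega\notin\operatorname{conv}V$ if and only if $\mu\ge1+s(K_\omega)$.*

**Proof:** Let $s=s(K_\omega)$, and suppose that $\mu\ge1+s$. Take $b\in K_\omega$ with $(1+s)b-K_\omega\subset sK_\omega$. Then $a'u\le\mu\,b'u$ for all $a\in K_\omega$ and $u\in D$. So $b'u>1=b'\omega$ for all $u\in V$, and $\omega\notin\operatorname{conv}V$.

Conversely, suppose that $\omega\notin\operatorname{conv}V$. There is a nonzero $b\in\operatorname{span}D$ with $b'u\ge b'\omega$ for all $u\in V$. As $V\ne\emptyset$ and $V+D\subset V$, we have $b\in D^\circ$, and we may scale $b$ so that $b\in K_\omega$. For $u\in D$ and $\varepsilon>0$, the vector $u/(b'u+\varepsilon)$ is not in $V$. Letting $\varepsilon\to0$ gives $\mu b-a\in D^\circ$ for all $a\in K_\omega$. Since $(\mu b-a)'\omega=\mu-1$, we obtain $\mu\ge1$ and $\mu b-K_\omega\subset(\mu-1)K_\omega$. □

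**Theorem 12** *The following statements hold:*

*(i) Let $F$ be nondegenerate, with $\dim F=n$ and $\dim D=r$. Then some $C\in\mathcal T(F)$ fits in $\min\{n,1+\kappa(D)\}\,T(F)$. In particular, $\sigma(F)\le\min\{n,r+1\}$.*

*(ii) For all $n\ge3$ and $1\le r\le n$ there is a nondegenerate polyhedron $F$ with $\dim F=n$, $\dim0^+F=r$ and $\sigma(F)=\min\{n,r+1\}$.*

**Proof:** (i) We may assume that $F\subset\mathbb R^n$. We check the hypothesis of Proposition 10 for $\mu=n-1$ and for $\mu=\kappa(D)$. If it fails at $c$, there is a convex combination $\omega=\sum_{j=1}^pt_ju_j$ of points of $U_c$ with $c+\omega\in E$. Since $\mu\omega-D\subset\mu(Q-c-D)$, we have
$$\mu\omega-u_j\notin D,\qquad j=1,\dots,p. \tag{10}$$

Let $\mu=n-1$. By Lemma 3, applied to $c+U_c$, we may suppose that $p\le\mu$. Then $\mu t_j\ge1$ for some $j$, and so $\mu\omega-u_j\in D$. This contradicts (10).

Let $\mu=\kappa(D)$. As $D$ is closed, (10) remains true when the same sufficiently short vector of $\operatorname{rint}D$ is added to $\omega$ and to all the $u_j$. After this change $\omega\in\operatorname{rint}D$, and (10) contradicts Lemma 11.

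(ii) Take Example 7 with $k$ classes of equal cardinality $m/k$. If $r=1$, choose $k=1$ and $m=2$. Otherwise choose $k=m=\min\{r,n-1\}$, using the enlarged set if $r=n$. In all cases $k+1=\min\{n,r+1\}$, so by (i) it suffices to prove that $\sigma(F)\ge k+1$.

For a compact set $Y$ put
$$\Psi(Y)=\sum_{j=1}^m\max_Yu_j-\min_Y\sum_{j=1}^mu_j .$$
This functional is increasing under inclusion, positively homogeneous and invariant under translations. By (7) and (8), $u_j\le1$ on $T(F)$. Also $\sum_ju_j\ge1$ on $F$. Hence $\Psi(T(F))\le m-1$.

Let $C=\{(u,v)\in F:a'u+b'v\le\alpha\}\in\mathcal T(F)$. The numbers $A_g=a'\mathbf 1_{G_g}$ are positive, and $\alpha\ge\sum_gA_g$ because $z\in C$. For $j\in G_g$ let $s_j=(\alpha-a_j)/A_g$, which is nonnegative because $(e_j,0)\in C$. Then $(e_j+s_j\mathbf 1_{G_g},0)\in C$, so $\max_Cu_j\ge1+s_j$. By the Cauchy–Schwarz inequality,
$$\sum_{j=1}^ms_j=\frac mk\,\alpha\sum_{g=1}^k\frac1{A_g}-k\ge mk-k .$$
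Consequently $\Psi(C)\ge m+k(m-1)-1=(k+1)(m-1)$. So $C$ can fit in $\lambda T(F)$ only if $\lambda\ge k+1$. □

In Theorem 12(i) one cannot replace $T(F)$ by $Q(F)$, whatever the factor. In [5, Example 20], $Q(F)$ is a triangle and all the components of type T are three-dimensional.

## 5 Sets with a prescribed conic component

For a fixed cone, the two questions have the same answer when the dimension of $F$ is unrestricted.

**Theorem 13** *Let $D$ be a nonzero pointed closed convex cone. Let $F$ range over the nondegenerate sets, of any finite dimension, whose recession cone is linearly isomorphic to $D$. Then*
$$\sup_F\tau(F)=\sup_F\sigma(F)=1+\kappa(D).$$

**Proof:** By Theorem 12(i), only the lower bound for $\tau$ is needed. Let $0<\mu<\kappa(D)$ and $0<\varepsilon<1$, and choose $\omega\in\operatorname{rint}D$ with $\mu<1+s(K_\omega)$. By Lemma 11, there are a convex combination $\omega=\sum_{j=1}^pt_ju_j$ of points of $D$ and vectors $a_j\in K_\omega$ with $a_j'u_j>\mu$. Repeating points, we may suppose that $0<t_j\le\varepsilon$ for all $j$, so that $p\ge2$.

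Let $t=(t_1,\dots,t_p)$. In $\operatorname{span}D\times\mathbb R^p\times\mathbb R$ define $z^\pm=((1-\varepsilon)\omega,t,\pm1)$ and
$$F=\operatorname{conv}\{(0,e_1,0),\dots,(0,e_p,0),z^+,z^-\}+D\times\{0\}\times\{0\}.$$
The face of $F$ on which the last coordinate equals $\pm1$ is a pointed cone with apex $z^\pm$. Hence $z^+$ and $z^-$ are extreme points, and their midpoint $z$ belongs to $Q(F)$. Moreover, $z$ is a relative interior point of the subset $D\times\operatorname{conv}\{e_1,\dots,e_p\}\times\{0\}$ of $F$. This subset, together with $z^\pm$, affinely spans $\operatorname{aff}F$. So $z\in\operatorname{rint}F$, and $F$ is nondegenerate.

The linear function $\ell_j(x,v,s)=a_j'x+v_j$ is nonnegative on $0^+F$. It equals $1$ at $(0,e_j,0)$, vanishes at $(0,e_i,0)$ for $i\ne j$, and takes the value $1-\varepsilon+t_j\in[0,1]$ at $z^\pm$. Thus $\min_F\ell_j=0$ and $\max_{Q(F)}\ell_j\le1$.

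The points $y_j=((1-\varepsilon)u_j,e_j,0)\in F$ satisfy $\sum_jt_jy_j=z$ and $\ell_j(y_j)>1+(1-\varepsilon)\mu$. By Lemma 6, $\tau(F)\ge1+(1-\varepsilon)\mu$. Now let $\varepsilon\to0$ and $\mu\to\kappa(D)$. □

**Corollary 14** *Let $F$ be nondegenerate.*

*(i) If $0^+F$ is an ice-cream cone of dimension at least two, then $\tau(F)\le\sigma(F)\le3$.*

*(ii) If $0^+F$ is the cone of real symmetric positive semidefinite matrices of order $p$, then $\tau(F)\le\sigma(F)\le p+1$.*

*For each of these cones, no smaller bound independent of $\dim F$ holds for $\tau$ or for $\sigma$.*

**Proof:** By Theorem 13 it suffices to compute $\kappa$. Both cones are self-dual in their spans. In (i), every $K_\omega$ is an ellipsoid of positive dimension, so $\kappa=2$.

In (ii), a congruence reduces $\omega$ to the identity matrix $I$, and $K_I$ consists of the positive semidefinite matrices of trace one. For $B\in K_I$, the inclusion $(1+s)B-K_I\subset sK_I$ holds if and only if $(1+s)B-I$ is positive semidefinite. Taking traces, this requires $1+s\ge p$, and $B=I/p$ achieves equality. Hence $\kappa=p$. □

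## References

[1] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274-291.

[2] G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1-20.

[3] M.A. Goberna, E. González, J.E. Martínez-Legaz, M.I. Todorov, Motzkin decomposition of closed convex sets, J. Math. Anal. Appl. 364 (2010) 209-221.

[4] M.A. Goberna, J.E. Martínez-Legaz, M.I. Todorov, On Motzkin decomposable sets and functions, J. Math. Anal. Appl. 372 (2010) 525-537.

[5] M.A. Goberna, A. Iusem, J.E. Martínez-Legaz, M.I. Todorov, Motzkin decomposition of closed convex sets via truncation, J. Math. Anal. Appl. 400 (2013) 35-47.

[6] B. Grünbaum, Measures of symmetry for convex sets, in: Convexity, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., Providence, 1963, 233-270.

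[7] A.N. Iusem, J.E. Martínez-Legaz, M.I. Todorov, Motzkin predecomposable sets, J. Global Optim. 60 (2014) 635-647.

[8] S. Kakutani, A generalization of Brouwer's fixed point theorem, Duke Math. J. 8 (1941) 457-459.

[9] Y. Lavi, Vector packing and sharp bounds for matrices of bounded rank, arXiv:2612.02539, 2026.

[10] K. Matsumoto, G. Kimura, Information storing yields a point-asymmetry of state space in general probabilistic theories, arXiv:1802.01162, 2018.

[11] B.D. Moldovan, C. Pintea, Conditions for the preservation of Motzkin decomposability and the Pareto bordered property under addition, J. Convex Anal. 32 (2025) 1145-1157.

[12] V. Soltan, On M-decomposable sets, J. Math. Anal. Appl. 485 (2020) 123816.
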